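# The price of passivity in observer-based control of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how fast a passive linear controller can bring a linear port-Hamiltonian system to rest. The plant may be finite- or infinite-dimensional, and its dissipation operator is assumed bounded. Speed is measured by a settling time, the time integral of the worst-case norm of the state. One linear operator inequality gives the best passive settling time within a factor 28, and its solutions yield passive observer-based controllers with that accuracy. For lossless plants, passive output feedback is within a factor 14 of the best linear control law, even an active, time-varying one that knows the whole state. Moreover, if such a law achieves the bound $Me^{-\alpha t}$ on a lossless plant, a passive controller, possibly infinite-dimensional, brings the closed loop exactly to rest by time $54M/\alpha$. With dissipation the factor grows at most linearly in the damping, and this growth is unavoidable. We also bound the performance lost by early lumping on 1D domains and apply the results to a Timoshenko beam.

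## 1. Introduction

Boundary controlled port-Hamiltonian systems (PHS) describe beams, waves and transmission lines through their energy and the power crossing their ports (Le Gorrec et al., 2005; Jacob and Zwart, 2012). Their controllers are often designed on a discretized model, and may then destabilize the neglected modes (Bontsema and Curtain, 1988). A passive controller cannot do so, because the total energy of the loop cannot increase.

Toledo et al. (2020) used this fact in observer-based design. They fix a state feedback and choose the observer gain so that the controller is a strictly positive real PHS. Toledo et al. (2023) start from the observer gain instead. Passive controllers also arise from LQG and $H_\infty$ designs with special weights (Lozano-Leal and Joshi, 1988; Breiten et al., 2022; Breiten and Karsai, 2023) and from numerical optimization (Schwerdtner and Voigt, 2023). Without passivity, arbitrary decay rates are available for exactly controllable conservative systems (Komornik, 1997), and observer-based stabilization is known for abstract boundary control systems (Fkirine and Paunonen, 2026).

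These works leave open how much performance passivity costs. Diaz Alastuey et al. (2026), who apply the design of Toledo et al. (2020) to a plate, observe slower convergence and regard it as the compromise required to avoid spillover. To our knowledge, no bound on this loss that is uniform over plants and model orders has been published.

The main result of this paper is such a bound. Let $\theta_{\rm act}$ and $\theta_{\rm pas}$ be the best settling times under arbitrary linear control and under passive linear output feedback. Let $R$ be the bounded dissipation operator. We define a number $\tau$ by one convex inequality and prove

$$\tfrac14\tau\le\theta_{\rm pas}\le7\tau,\qquad \theta_{\rm act}\le\theta_{\rm pas}\le14\,\theta_{\rm act}\,(1+8\|R\|\theta_{\rm act}).$$

The inequality is an abstract form of the multiplier method (Komornik, 1994). The key step is to obtain both gains from the same multiplier $\Lambda$. In finite dimension they are

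$$K=kB^T(I+\Lambda)^{-1},\qquad L=k(I-\Lambda)^{-1}B,$$

and the controller is then automatically port-Hamiltonian.

For $R=0$, we also show that the shortest time in which a passive controller can empty the loop lies between $\tau$ and $27\tau$. Extinction under passive boundary conditions is classical for matched uniform media (see Udwadia, 2005). Here it is obtained for every exponentially stabilizable lossless plant.

Section 2 introduces the systems and the settling times. Section 3 contains the design and the main results. Section 4 treats a boundary actuated Timoshenko beam.

## 2. Background on port-Hamiltonian systems

### 2.1. Some notation

Hilbert spaces are real and separable. We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for operator and $L_2$ norms. An operator $A$ is *m-dissipative* if $\langle A\xi,\xi\rangle\le0$ on its domain and $I-A$ is onto. By the Lumer–Phillips theorem, these are exactly the generators of contraction semigroups.

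### 2.2. Boundary controlled port-Hamiltonian systems

The following definition covers both a PDE and its discretizations.

**Definition 1.** A *plant* with state space $Z\neq\{0\}$ and port space $\mathcal U$ consists of the following data.

- A closed operator $S:D\subset Z\to Z$, not necessarily densely defined, with $\langle Sv,v\rangle=0$ on $D$.
- A bounded operator $R=R^*\ge0$ on $Z$.
- A linear map $(z,f)\mapsto(u,y)\in\mathcal U\times\mathcal U$ defined on
$$\mathcal J=\{(z,f)\in Z\times Z:\ \langle f,v\rangle+\langle z,Sv\rangle=0\ \text{ for all }v\in D\}.$$
Its kernel is the graph of $S$, and $\langle f,z\rangle=\langle u,y\rangle$.

The pairs with $u=0$ are assumed to form the graph of an m-dissipative operator. The dynamics are $\dot z=f-Rz$ with $(z,f)\in\mathcal J$. The plant is *lossless* if $R=0$.

Thus $S$ is the lossless part of the dynamics when both port variables vanish. The main example is

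$$\partial_tz=P_1\partial_\zeta(\mathcal Lz)+(P_0-G_0)\mathcal Lz,\qquad \zeta\in[0,\ell].\tag{1}$$

Here $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, $G_0=G_0^T\ge0$, and $\mathcal L$ is symmetric, bounded and coercive. The vectors $u,y\in\mathbb R^n$ are linear coordinates for the boundary values of $\mathcal Lz$, such that $u^Ty$ is the incoming power. Then (1) is a plant on $Z=L_2(0,\ell;\mathbb R^n)$ with inner product $\int z_1^T\mathcal Lz_2$, with $R=G_0\mathcal L$ and $D=\{z:\mathcal Lz\in H_0^1\}$ (Le Gorrec et al., 2005). We also allow some ports to be closed by setting their inputs to zero. Their outputs are then left free in $D$.

The second example is a finite-dimensional PHS, written in coordinates where the energy is $\frac12|x|^2$:

$$\dot x=Ax+Bu,\qquad y=B^Tx,\qquad A=J-R,\tag{2}$$

with $J=-J^T$ and $B$ injective. Here $D=\ker B^T$ and $S=J|_D$.

### 2.3. Settling times

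**Definition 2.** A *response* is a strongly continuous family $\Phi(t)$, $t\ge0$, of bounded operators on $Z$ such that

$$\langle\Phi(t)z_0,v\rangle=\langle z_0,v\rangle-\int_0^t\langle\Phi(s)z_0,(S+R)v\rangle\,ds\qquad(z_0\in Z,\ v\in D).\tag{3}$$

Its *settling time* is $\theta(\Phi)=\int_0^\infty\|\Phi(t)\|\,dt$. The infimum over all responses is $\theta_{\rm act}\in[0,\infty]$.

Equation (3) is the weak form of the plant equation with the input left free. Every well-posed linear control law therefore defines a response. It may be time-varying, use the full state and spend any amount of energy. The settling time accounts for overshoot as well as decay: if $\|\Phi(t)\|\le Me^{-\alpha t}$, then $\theta(\Phi)\le M/\alpha$.

**Definition 3.** A *passive controller* with Hilbert state space $Z_c$ is a linear set of quadruples $(z_c,\dot z_c,u_c,y_c)\in Z_c^2\times\mathcal U^2$ satisfying

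$$\langle\dot z_c,z_c\rangle\le\langle u_c,y_c\rangle .$$

It is connected to the plant by $u_c=y$ and $u=-y_c$. We require the resulting pairs $((z,z_c),(\dot z,\dot z_c))$ to form the graph of the generator $\mathcal A$ of a $C_0$-semigroup $T(t)$ on $Z\oplus Z_c$.

The semigroup $T$ is contractive. We write $P$ for the orthogonal projection onto $Z$ and extend $R$ by zero on $Z_c$. Lemma 6 shows that $PT(t)|_Z$ is a response. The infimum of its settling time over all passive controllers is $\theta_{\rm pas}$.

## 3. The observer-based controller

The design rests on one inequality.

**Definition 4.** A *multiplier of rate* $\gamma>0$ is an operator $\Lambda=\Lambda^*$ on $Z$ with $\|\Lambda\|\le1$ and

$$\langle\Lambda v,(S+R)v\rangle-\langle R\Lambda v,\Lambda v\rangle\ge\gamma|v|^2\qquad(v\in D).\tag{4}$$

We denote by $\tau\in[0,\infty]$ the infimum of $1/\gamma$ over all multipliers.

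If $0<\lambda<1$, then $\lambda\Lambda$ has rate $\lambda\gamma$. So for every $\sigma>\tau$ there is a multiplier with $\|\Lambda\|<1$ and rate greater than $1/\sigma$.

The following example shows that dissipation must enter any comparison of passive and active control.

**Example 5.** In (2), take
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad R=rBB^T,\quad r>0.$$
The feedback $u=(r-2)y$ gives $\|\Phi(t)\|\le(1+2t)e^{-t}$, so $\theta_{\rm act}\le3$. Inequality (4) reads $\Lambda_{12}-r\Lambda_{12}^2\ge\gamma$, so $\tau\ge4r$. Theorem 10(a) will then give $\theta_{\rm pas}\ge r=\|R\|$. An active controller can cancel excessive damping, whereas a passive one cannot.

### 3.1. Some technical results

The first lemma is a version of the classical correspondence between couplings and extensions in a larger space (see Derkach et al., 2009).

**Lemma 6.** *An operator $\mathcal A$ on a Hilbert space containing $Z$ is the closed-loop generator for some passive controller if and only if $\mathcal A+R$ is m-dissipative and extends $S$. In that case $\mathcal A^*v=-(S+R)v$ for $v\in D$, and $PT(t)|_Z$ is a response.*

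**Proof.** For a closed loop, $\mathcal A+R$ is a generator because $R$ is bounded. It is dissipative by the two power balances. It extends $S$ because the controller contains the zero quadruple.

Conversely, let $\mathcal A'=\mathcal A+R$ be an m-dissipative extension of $S$. The nonpositive form $\langle\mathcal A'\xi,\xi\rangle$ vanishes on $D$. The Cauchy–Schwarz inequality gives

$$\langle\mathcal A'\xi,v\rangle+\langle\xi,Sv\rangle=0\qquad(\xi\in D(\mathcal A),\ v\in D).$$

This proves the formula for $\mathcal A^*$, and hence (3). It also shows that $(P\xi,P\mathcal A'\xi)\in\mathcal J$. Let $u(\xi),y(\xi)$ be the port values of this pair, and take as controller the quadruples

$$\big((I-P)\xi,\ (I-P)\mathcal A'\xi,\ y(\xi),\ -u(\xi)\big),\qquad\xi\in D(\mathcal A).$$

They satisfy the passivity inequality because $\mathcal A'$ is dissipative. Any pair in $\mathcal J$ with the same port values differs from $(P\xi,P\mathcal A'\xi)$ by an element of the graph of $S$. The closed loop is therefore exactly $\mathcal A$. ∎

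**Lemma 7.** *Let $T$ be a contraction semigroup on $H_1\oplus H_2$ that leaves $H_2$ invariant. If both diagonal blocks of $T(t)$ have norm at most $e^{-\gamma t/2}$ for all $t$, then $\|T(t)\|\le2e^{-\gamma t/4}$.*

**Proof.** Let $\pi_1,\pi_2$ be the two projections. Both $\pi_1T(t/2)$ and $T(t/2)\pi_2$ reduce to diagonal blocks. Now write $T(t)=T(t/2)(\pi_1+\pi_2)T(t/2)$. ∎

The next lemma joins a system that loses energy to one that gains the same amount. It uses the standard form of a triangular contraction (Sz.-Nagy and Foias, 1967).

**Lemma 8.** *Let $H_1,H_2$ be the space $Z$ with two equivalent inner products. Let $S_1,S_2$ be closed operators with common domain $D$ such that*
$$\langle S_1v,v\rangle_1=-\langle S_2v,v\rangle_2\le0\qquad(v\in D).$$
*Then there is an m-dissipative operator $\mathcal A_0$ on $H_1\oplus H_2$ with $\mathcal A_0(v,v)=(S_1v,S_2v)$ for $v\in D$, whose semigroup leaves $H_2$ invariant.*

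**Proof.** The ranges of $I-S_1$ and $I+S_2$ are closed. Define contractions $U_1$ on $H_1$ and $U_2^*$ on $H_2$ by

$$U_1(I-S_1)v=(I+S_1)v,\qquad U_2^*(I+S_2)v=(I-S_2)v,$$

and by zero on the orthogonal complements of these ranges. Put $\Delta_1=(I-U_1^*U_1)^{1/2}$ and $\Delta_2=(I-U_2U_2^*)^{1/2}$. Then

$$|\Delta_1(I-S_1)v|_1^2=-4\langle S_1v,v\rangle_1=|\Delta_2(I+S_2)v|_2^2 .$$

Hence some contraction $\Gamma:H_1\to H_2$ maps $\Delta_1(I-S_1)v$ to $\Delta_2(I+S_2)v$ for every $v\in D$. Since the row $(\Delta_2\ \ U_2)$ is a coisometry,

$$U=\begin{pmatrix}U_1&0\\\Delta_2\Gamma\Delta_1&U_2\end{pmatrix}$$

is a contraction. It maps $((I-S_1)v,(I-S_2)v)$ to $((I+S_1)v,(I+S_2)v)$.

If $U_1a=-a$, then $|U_1a|_1=|a|_1$ forces $a=(I-S_1)v$ for some $v\in D$. Then $2v=a+U_1a=0$, so $a=0$. The same argument applies to $U_2^*$, and $\ker(I+U_2)=\ker(I+U_2^*)$ for a contraction. Thus $I+U$ is injective.

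The operator $\mathcal A_0=(U-I)(U+I)^{-1}$ is m-dissipative and takes the required values. Its resolvent $(I-\mathcal A_0)^{-1}=\frac12(I+U)$ leaves $H_2$ invariant, and therefore so does its semigroup. ∎

Finally, given a multiplier of rate $\gamma$ with $\|\Lambda\|<1$, we set

$$F=\tfrac12(I-\Lambda),\qquad G=\tfrac12(I+\Lambda),\qquad N=\gamma I-\tfrac12(\Lambda R+R\Lambda)+\Lambda R\Lambda .$$

The operators $F,G$ are positive and invertible, they commute, and $F+G=I$. Inequality (4) says that $\langle\Lambda v,Sv\rangle\ge\langle Nv,v\rangle$ on $D$. Expanding the products gives

$$\begin{aligned}N+FR+RF&=\gamma I+4FRF,\\ N+GR+RG&=\gamma I+R+\Lambda R\Lambda,\\ N+FRG+GRF&=\gamma I+2FRF.\end{aligned}\tag{5}$$

Each of these operators is at least $\gamma I$. They will give, respectively, the decay of the observer error, the decay under state feedback, and the passivity of the controller.

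With $Q_c=FG^{-1}$, we will use the change of variables

$$z=Fe+Gp,\qquad \hat z=G(p-e),\tag{6}$$

for which $e=z-\hat z$ and $|z|^2+\langle Q_c\hat z,\hat z\rangle=\langle Fe,e\rangle+\langle Gp,p\rangle$.

### 3.2. Equivalent control by interconnection

We first treat (2), with the observer-based state feedback

$$\dot{\hat x}=A\hat x+Bu+L(y-B^T\hat x),\qquad u=-K\hat x.\tag{7}$$

**Proposition 9.** *For the plant (2) and $0<\gamma<1/\tau$, there are $k>0$ and a symmetric matrix $\Lambda$ with $-I<\Lambda<I$ such that*

$$\tfrac12(\Lambda J-J\Lambda)+\tfrac12(\Lambda R+R\Lambda)-\Lambda R\Lambda+kBB^T\ge\gamma I.\tag{8}$$

*For any such solution, put*

$$K=kB^T(I+\Lambda)^{-1},\qquad L=k(I-\Lambda)^{-1}B,\qquad Q_c=(I-\Lambda)(I+\Lambda)^{-1}.$$

*Then (7) is the port-Hamiltonian controller*
$$\dot{\hat x}=(J_c-R_c)Q_c\hat x+Lu_c,\qquad y_c=L^TQ_c\hat x,$$
*with $J_c=-J_c^T$ and $R_c>0$. In the energy norm, the closed loop satisfies $\|T(t)\|\le2e^{-\gamma t/4}$.*

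By a Schur complement, (8) is a linear matrix inequality in $(\Lambda,k,\gamma)$. The controller satisfies the matching conditions of Toledo et al. (2020), and $R_c>0$ makes it strictly positive real in their sense.

**Proof.** Take a multiplier with $\|\Lambda\|<1$ and rate greater than $\gamma$. Then (8) holds strictly on $\ker B^T$. By Finsler's lemma it holds everywhere for large $k$.

Put $N'=\frac12(\Lambda J-J\Lambda)+kBB^T$, so that (8) reads $N'\ge N$. Let $A_c=A-BK-LB^T$, and write $\operatorname{He}X=X+X^T$. Since $FL=\frac k2B$ and $KG=\frac k2B^T$,

$$\begin{aligned}\operatorname{He}\big(F(A-LB^T)\big)&=-(N'+FR+RF),\\ \operatorname{He}\big((A-BK)G\big)&=-(N'+GR+RG),\\ \operatorname{He}\big(FA_cG\big)&=-(N'+FRG+GRF).\end{aligned}$$

By (5), all three matrices are at most $-\gamma I$. The last one equals $G\operatorname{He}(Q_cA_c)G$. Hence $A_cQ_c^{-1}=J_c-R_c$ with $J_c$ skew and $R_c>0$. Also $Q_cL=K^T$, which proves the port-Hamiltonian form.

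The closed loop is therefore contractive. Use (6) with $(z,\hat z)=(x,\hat x)$. The error obeys $\dot e=(A-LB^T)e$, so $e^TFe$ decays at rate $\gamma$ by the first inequality. On the invariant subspace $e=0$ we have $G\dot p=(A-BK)Gp$, so $p^TGp$ decays at rate $\gamma$ by the second. Lemma 7 concludes the proof. ∎

### 3.3. Main result

**Theorem 10.** *The following hold for every plant.*

*(a) We have $\frac14\tau\le\theta_{\rm pas}\le7\tau$. For every $\sigma>\tau$ there is a passive controller with*
$$\|T(t)\|\le2e^{-t/(4\sigma)}.\tag{9}$$
*It is observer-based: its state $\hat z$ lies in a copy of $Z$, and $z-\hat z$ obeys an autonomous exponentially stable equation.*

*(b) We have $\tau\le2\theta_{\rm act}(1+8\|R\|\theta_{\rm act})$. Consequently*
$$\theta_{\rm act}\le\theta_{\rm pas}\le14\,\theta_{\rm act}\,(1+8\|R\|\theta_{\rm act}).$$

**Proof.** *Step 1: from a multiplier to a controller.* Take a multiplier of rate $\gamma=1/\sigma$ with $\|\Lambda\|<1$. Give $H_1$ and $H_2$ the inner products $\langle F\cdot,\cdot\rangle$ and $\langle G\cdot,\cdot\rangle$. The closed operators $S_1=S+\frac12F^{-1}N$ and $S_2=S-\frac12G^{-1}N$ satisfy

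$$-\langle S_1v,v\rangle_1=\langle S_2v,v\rangle_2=\tfrac12\big(\langle\Lambda v,Sv\rangle-\langle Nv,v\rangle\big)\ge0 .$$

Let $\mathcal A_0$ be given by Lemma 8. Put $\mathcal A=\mathcal A_0+\mathcal B$, where

$$\mathcal B=\begin{pmatrix}-\frac12F^{-1}N-R&0\\ G^{-1}(N+RG)-R&-G^{-1}(\frac12N+RG)\end{pmatrix}.$$

Embed $Z$ isometrically in $H_1\oplus H_2$ by $z\mapsto(z,z)$. The projection $P$ then sends $(e,p)$ to $z=Fe+Gp$, and (6) identifies the complement of $Z$ with the space of the variable $\hat z$.

For $v\in D$ we find $\mathcal A(v,v)=((S-R)v,(S-R)v)$, so $\mathcal A+R$ extends $S$. Put $q=p-e$, so that $e=z-Gq$ and $p=z+Fq$. Then

$$\begin{aligned}\langle\mathcal B(e,p),(e,p)\rangle&=-\tfrac12\langle Nq,q\rangle-\langle Re,z\rangle-\langle RGq,p\rangle\\&=-\langle Rz,z\rangle-\tfrac12\langle(N+FRG+GRF)q,q\rangle .\end{aligned}$$

By (5), the bounded operator $\mathcal B+R$ is dissipative. Hence $\mathcal A+R$ is m-dissipative, and by Lemma 6 the operator $\mathcal A$ comes from a passive controller.

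The first two lines of (5) show that the diagonal blocks of $e^{t\mathcal B}$ have norm at most $e^{-\gamma t/2}$. The semigroup of $\mathcal A_0$ is lower triangular and contractive. By the Trotter product formula, $T(t)$ is lower triangular with diagonal blocks of norm at most $e^{-\gamma t/2}$. This proves the assertion about $e=z-\hat z$, and Lemma 7 gives (9). Finally,

$$\int_0^\infty\min\{1,2e^{-t/(4\sigma)}\}\,dt=4(1+\ln2)\sigma<7\sigma .$$

*Step 2: from a passive controller to a multiplier.* We use an available storage argument in the manner of Willems (1972). Consider a passive controller whose response $\Phi$ has settling time $\theta<\infty$.

For $g\in L_2(0,t;Z)$, let $\dot\xi=\mathcal A\xi+g$ with $\xi(0)=0$. Then $P\xi=\Phi*g$, so $\|P\xi\|\le\theta\|g\|$. Since $\mathcal A+R$ is dissipative,

$$|\xi(t)|^2+2\|R^{1/2}\xi\|^2\le2\theta\|g\|^2 .$$

Let $\dot\varphi=\mathcal A^*\varphi+R^{1/2}w$ with $\varphi(0)=\varphi_0$ and $w\in L_2(0,\infty;Z)$. The variation of constants formula gives

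$$\int_0^t\langle g(s),\varphi(t-s)\rangle\,ds=\langle\xi(t),\varphi_0\rangle+\int_0^t\langle R^{1/2}\xi(s),w(t-s)\rangle\,ds .$$

Apply Cauchy–Schwarz, maximize over $g$, and let $t\to\infty$. This yields

$$\|P\varphi\|^2\le2\theta\big(|\varphi_0|^2+\tfrac12\|w\|^2\big).$$

Fix $0<\gamma<1/(4\theta)$. The expression $2\gamma\|P\varphi\|^2-\frac12\|w\|^2$ is a bounded quadratic form in $(\varphi_0,w)$. It is at most $|\varphi_0|^2$, it is nonnegative for $w=0$, and it is uniformly negative definite in $w$ for $\varphi_0=0$. Its maximum over $w$ is therefore $\langle X\varphi_0,\varphi_0\rangle$ for some operator $X=X^*$ with $0\le X\le I$. Concatenating inputs gives, for every $w$ and $t$,

$$\langle X\varphi_0,\varphi_0\rangle\ge\int_0^t\big(2\gamma|P\varphi|^2-\tfrac12|w|^2\big)ds+\langle X\varphi(t),\varphi(t)\rangle .$$

Put $\Lambda=PX|_Z$. Take $\varphi_0=v\in D$ and a constant $w$ on $[0,t]$, and differentiate at $t=0$. By Lemma 6,

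$$2\langle\Lambda v,-(S+R)v+R^{1/2}w\rangle+2\gamma|v|^2-\tfrac12|w|^2\le0 .$$

The choice $w=2R^{1/2}\Lambda v$ gives (4). Thus $\tau\le4\theta$, and (a) is proved.

*Step 3: from any response to a multiplier.* Let $\Phi$ be a response with settling time $\theta<\infty$. Let $\Phi_0$ be the open-loop response, for which $\|\Phi_0(t)\|\le1$. Define, as a weak integral,

$$W=\tfrac12\int_0^\infty\big(\Phi(t)\Phi_0(t)^*+\Phi_0(t)\Phi(t)^*\big)\,dt .$$

Then $W=W^*$ and $\|W\|\le\theta$. For $v\in D$, equation (3) shows that $\Phi(t)^*v$ is locally absolutely continuous with derivative $-\Phi(t)^*(S+R)v$, and likewise for $\Phi_0$. The function $\langle\Phi(t)^*v,\Phi_0(t)^*v\rangle$ and its derivative are integrable, so the function tends to zero. Integrating its derivative gives

$$2\langle Wv,(S+R)v\rangle=|v|^2 .\tag{10}$$

Put $r=\|R\|\theta$ and $\Lambda=W/(\theta(1+4r))$. Then $\|\Lambda\|\le1$, and (4) holds with

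$$\gamma=\frac1{2\theta(1+4r)}-\frac r{\theta(1+4r)^2}=\frac{1+2r}{2\theta(1+4r)^2}\ge\frac1{2\theta(1+8r)} .$$

This proves the bound on $\tau$. The rest of (b) follows from (a) and Lemma 6. ∎

By Example 5, the linear dependence on $\|R\|$ cannot be improved. Part (a) involves no such dependence. For $\gamma$ close to $1/\tau<\infty$, the controller of Proposition 9 is thus within a factor 28 of every passive controller of any order.

For lossless plants, exponential decay can be replaced by exact extinction. Let $t_{\rm ext}$ be the infimum of the times $t_0$ such that $T(t_0)=0$ for some passive controller.

**Theorem 11.** *For every lossless plant, $\tau\le t_{\rm ext}\le26.4\,\tau$.*

**Proof.** Suppose $T(t_0)=0$, and let $\Phi$ be the response. The operator $W=\int_0^{t_0}\Phi\Phi^*dt$ satisfies $0\le W\le t_0I$. It satisfies (10) by the argument above, with $\Phi_0$ replaced by $\Phi$. Hence $2W/t_0-I$ is a multiplier of rate $1/t_0$, which proves the lower bound.

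For the upper bound, call a bounded operator $V:Z\to L_2(\mathbb R;Y)$, with $Y$ a Hilbert space, a *representation of length $t_0$* if:

- every $Vz$ is supported in $[0,t_0]$;
- $(Vv)'=VSv$ in distributions on $\mathbb R$, for all $v\in D$.

Suppose that such a $V$ is an isometry, and identify $Z$ with its image in $L_2(0,t_0;Y)$. The derivative with zero boundary value at $t_0$ is then an m-dissipative extension of $S$. It generates the left shift, which vanishes at time $t_0$. By Lemma 6 it is a passive closed loop. It therefore suffices to find an isometric representation of length $26.4\,\sigma$ for each $\sigma>\tau$.

*Step 1: a representation of length $22\sigma$ with $\frac67I\le V^*V\le I$.* Take $\mathcal A$ and $T$ as in (9). Let $Y$ be the Hilbert space obtained from $D(\mathcal A)$ with the seminorm $(-2\langle\mathcal A\xi,\xi\rangle)^{1/2}$, and let $C:D(\mathcal A)\to Y$ be the natural map. Set $(O\xi)(t)=CT(t)\xi$ for $t\ge0$, and $(O\xi)(t)=0$ for $t<0$. Then

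$$\int_s^\infty|O\xi|^2dt=|T(s)\xi|^2\qquad(s\ge0),\tag{11}$$

so $O$ extends to an isometry. The identity $CT(t)\xi=C\xi+\int_0^tO\mathcal A\xi$ holds on $D(\mathcal A^2)$, and by density on $D(\mathcal A)$. For $v\in D$ we have $Cv=0$, and hence $(Ov)'=OSv$ on $\mathbb R$.

We cut off the tail of $O$ using the forward–backward argument of Russell (1978). Put $\Psi(t)=PT(t)|_Z$ and $\Psi(-t)=\Psi(t)^*$ for $t\ge0$. Since $\mathcal Av=Sv=-\mathcal A^*v$, we have $\Psi'(t)v=\Psi(t)Sv$ for all real $t$ and $v\in D$. Let $a=6\sigma$, so that $\|\Psi(a)\|\le2e^{-3/2}<0.45$. For $0\le s\le a$, define

$$E(s)=\big(I-\Psi(a)\Psi(-a)\big)^{-1}\big(\Psi(s)-\Psi(a)\Psi(s-a)\big).$$

Then $E(0)=I$, $E(a)=0$, $E'(s)v=E(s)Sv$, and $\|E(s)\|\le1/0.55<1.82$.

Let $\chi$ equal $1$ on $(-\infty,12\sigma]$, equal $0$ on $[16\sigma,\infty)$, and be affine in between. Define

$$V_0z=\chi\,Oz-h_z,\qquad h_z=\int_0^a\big(\chi'\,OE(s)z\big)(\cdot-s)\,ds .$$

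For $z=v\in D$, differentiate the integrand with respect to $s$, as a distribution in $t$, and integrate over $[0,a]$. This gives $-\chi'Ov=h_{Sv}-h_v'$. Hence $(V_0v)'=V_0Sv$, and $V_0$ is a representation of length $22\sigma$.

On $t<12\sigma$ we have $V_0z=Oz$. By (11) and $\|T(12\sigma)\|<0.1$, the norm of $V_0z$ on $t>12\sigma$ is at most

$$0.1\,\big(1+\tfrac64\cdot1.82\big)|z|=0.373\,|z| .$$

Therefore $0.99\,I\le V_0^*V_0\le1.14\,I$. Since $0.99/1.14>6/7$, we can take $V=V_0/\sqrt{1.14}$.

*Step 2: correction to an isometry.* Call $H=H^*$ *admissible* if $I\le H\le\frac65I$ and $\langle Hv,Sv\rangle=0$ on $D$. For the inner product $\langle H\cdot,\cdot\rangle$, the operator $S$ is again closed and skew. If $\Lambda$ is a multiplier of rate $\gamma$, then $H^{-1}\Lambda$ is one of rate $\frac56\gamma$ for this inner product.

Step 1, including the construction of $\mathcal A$, used only $S$ and a multiplier, and not the ports. Applied in the new inner product, it gives a representation of length $22\cdot\frac65\sigma=26.4\,\sigma$ with

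$$\beta H\le V^*V\le H,\qquad\beta=\tfrac67,$$

where the adjoint refers to the original inner product.

Start from $H_0=I$. Given an admissible $H_j$, let $V_j$ be such a representation and set

$$H_{j+1}=I+\beta^{-1}(H_j-V_j^*V_j).$$

Then $I\le H_{j+1}\le I+\frac16H_j\le\frac65I$. Also $\langle V_jv,V_jSv\rangle=\langle V_jv,(V_jv)'\rangle=0$, so $H_{j+1}$ is admissible. The identity $V_j^*V_j=H_j-\beta H_{j+1}+\beta I$ telescopes to

$$\sum_{j\ge0}\beta^jV_j^*V_j=7I .$$

Thus $z\mapsto\big(7^{-1/2}\beta^{j/2}V_jz\big)_{j\ge0}$ is an isometric representation of length $26.4\,\sigma$. ∎

**Corollary 12.** *Suppose that some response satisfies $\|\Phi(t)\|\le Me^{-\alpha t}$ with $\alpha>0$. Then some passive observer-based controller achieves*

$$\|T(t)\|\le2\exp\Big(-\frac{\alpha t}{9M(1+8\|R\|M/\alpha)}\Big).$$

*If the plant is lossless, some passive controller achieves $T(t)=0$ for all $t\ge54M/\alpha$.*

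**Proof.** Use $\theta_{\rm act}\le M/\alpha$ in Theorem 10(b), and then apply (9) and Theorem 11. ∎

In particular, a multiplier exists if and only if some linear control law stabilizes the plant exponentially.

### 3.4. Performance under early lumping

Toledo et al. (2020) observe that the performance obtained on the model should carry over to the PDE as the model improves. We now prove a quantitative version. The constant must not depend on the controller, whose order and gains change with the mesh.

Consider the plant (1). For $(g,a)\in Z\times\mathcal U$, the stationary problem

$$z-(f-Rz)=g,\qquad u+y=a,\qquad(z,f)\in\mathcal J,\tag{12}$$

has a unique solution. Indeed, the boundary condition $u+y=0$ defines an m-dissipative operator (Le Gorrec et al., 2005), and the port values can be chosen freely. Put $b=u-y$ and $\Xi(g,a)=(2z-g,b)$. This map is a contraction, since

$$|2z-g|^2-|g|^2\le4\langle u,y\rangle=|a|^2-|b|^2 .$$

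If $g=0$ and $a\ne0$, then $z\neq0$ and hence $|b|<|a|$. As $\mathcal U$ is finite-dimensional, there is $d\in(0,1]$ with $|b|\le(1-d)|a|$ whenever $g=0$.

Let (2) be a model with the same ports, whose state space $Z_h\subset Z$ carries the norm of $Z$. Let $\Pi$ be the orthogonal projection onto $Z_h$. Define the contraction $\Xi_h(g,a)=(2x-g,b)$ in the same way, solving the model version of (12) with $\Pi g$ in place of $g$. The *model error* is $\eta=\|\Xi-\Xi_h\|$.

**Theorem 13.** *Assume $\eta\le d/2$. Design the controller of Proposition 9 on the model, with rate $\gamma$, and connect it to (1). The loop is well posed. For $z(0)=v\in D$ and $\hat x(0)=0$, its energy norm satisfies*

$$|(z(t),\hat x(t))|\le2e^{-\gamma t/4}|v|+\frac{10}d\sqrt{\eta\,(2+t)}\;|v-(S-R)v| .\tag{13}$$

*Along any sequence of models with $\eta\to0$ and a common feasible $\gamma$, we have, for every $z(0)\in Z$ and $\hat x(0)=0$,*

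$$\limsup\ \sup_{t\ge0}\Big(|(z(t),\hat x(t))|-2e^{-\gamma t/4}|z(0)|\Big)\le0 .$$

**Proof.** At the controller ports, $b=-(u_c+y_c)$ and $a=u_c-y_c$. Given $(g_c,b)$, the stationary controller equation is $(I-A_c+LK)\hat x=g_c-Lb$. It is uniquely solvable because $A_c-LK$ is dissipative in the $Q_c$ norm. By passivity, $\Xi_c(g_c,b)=(2\hat x-g_c,a)$ is a contraction.

Solving $(I-\mathcal A)(z,\hat x)=(g,g_c)$ amounts to closing the loop between $\Xi$ and $\Xi_c$. The loop gain is at most $1-d$, so a solution exists and $\mathcal A$ is m-dissipative. If $|(g,g_c)|\le1$, then $|a|\le2+(1-d)|a|$, and hence $|(g,a)|\le3/d$.

Denote by $\delta$ the differences between this solution and that of the model loop. Then

$$(2\delta z,\delta b)=\Xi_h(0,\delta a)+r,\qquad(2\delta\hat x,\delta a)=\Xi_c(0,\delta b),$$

with $|r|\le3\eta/d$. It follows that $|\delta a|\le|\delta b|\le(1-\frac d2)|\delta a|+|r|$, so both are at most $2|r|/d$. Thus $|2\delta z|\le3|r|/d$ and $|2\delta\hat x|\le2|r|/d$.

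Let $\mathcal R=(I-\mathcal A)^{-1}$. Let $\mathcal R_h$ and $T_h$ be the resolvent and semigroup of the model loop, composed with $\Pi\oplus I$. We have shown that

$$\|\mathcal R-\mathcal R_h\|\le\varepsilon:=6\eta/d^2 .$$

We now follow the proof of the Trotter–Kato theorem. The strong derivative of $T_h(t-s)\mathcal R_hT(s)\mathcal R$ with respect to $s$ is $T_h(t-s)(\mathcal R-\mathcal R_h)T(s)$. Hence $\|\mathcal R_h(T(t)-T_h(t))\mathcal R\|\le\varepsilon t$. The identity

$$(T-T_h)\mathcal R^2=(\mathcal R-\mathcal R_h)T\mathcal R+\mathcal R_h(T-T_h)\mathcal R-T_h(\mathcal R-\mathcal R_h)\mathcal R$$

then gives $\|(T(t)-T_h(t))\mathcal R^2\|\le\mu:=\varepsilon(2+t)$.

Put $\nu=|(I-\mathcal A)v|$, which bounds both $|v|$ and $|\mathcal Av|$. For $\lambda\ge1$, the vector $v_\lambda=\lambda(\lambda-\mathcal A)^{-1}v$ satisfies $|v_\lambda-v|\le\nu/\lambda$ and $|(I-\mathcal A)^2v_\lambda|\le2\lambda\nu$. Therefore

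$$|(T(t)-T_h(t))v|\le2\nu/\lambda+2\lambda\mu\nu .$$

For $\mu\le1$, the choice $\lambda=\mu^{-1/2}$ gives the bound $4\nu\sqrt\mu$. For $\mu>1$ this bound is trivial. Proposition 9 now gives (13).

Since $D$ is dense and $T$ is contractive, the last assertion follows on bounded time intervals. It extends to all $t$ because the energy is nonincreasing. ∎

## 4. Example: the Timoshenko beam

Theorem 13 needs models with small $\eta$ for which (8) is feasible at a common rate. We verify both conditions for the beam considered by Toledo et al. (2020), with arbitrary constant positive parameters.

Write $\psi=\mathcal Lz$, where $\mathcal L=\operatorname{diag}(T_s,1/\rho,EI,1/I_\rho)$. The components of $\psi$ are the shear force, velocity, bending moment and angular velocity. In (1), $G_0=0$ and

$$P_1\psi=(\psi_2,\psi_1,\psi_4,\psi_3),\qquad P_0\psi=(-\psi_4,0,0,\psi_1).$$

The left end is clamped, so $\psi_2(0)=\psi_4(0)=0$. At the right end, $u=(\psi_1,\psi_3)(\ell)$ and $y=(\psi_2,\psi_4)(\ell)$. Set

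$$\kappa=\max\Big\{\sqrt{\rho/I_\rho},\sqrt{T_s/EI}\Big\},\qquad c=\min\Big\{\sqrt{T_s/\rho},\sqrt{EI/I_\rho}\Big\}.$$

### 4.1. Discretization

We use mixed finite elements on $m$ cells of length $h=\ell/m$. The space $Z_h$ consists of piecewise constant functions, and $\Pi$ takes cell averages. Let $\psi_h$ be continuous and piecewise affine, with nodal values $\psi^0,\dots,\psi^m$, and let it satisfy the boundary conditions. The model is

$$\mathcal Lx=\Pi\psi_h,\qquad\dot x=P_1\psi_h'+P_0\Pi\psi_h .$$

The nodal velocities are recovered from $x$, starting at the left end. The nodal forces and moments are recovered from $x$ and $u$, starting at the right end. So $y$ is a function of $x$ alone, and this function is onto. Moreover $\langle\dot x,x\rangle=\int\psi_h^TP_1\psi_h'=u^Ty$. The model therefore has the form (2) with $R=0$.

### 4.2. The observer-based state feedback design

Discrete multipliers for such schemes were used by Mora and Morris (2025) to prove uniform decay under boundary damping. Here a similar computation shows that (8) is feasible.

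**Proposition 14.** *The model error is $O(h)$ as $h\to0$. For $\kappa h<1$, the number $\tau$ of the model satisfies*

$$\tau_h\le\frac{2}{\kappa c}\big((1-\kappa h)^{-\ell/h}-1\big).$$

**Proof.** Put $M_0=\mathcal L^{-1}-P_0$. Problem (12) is the boundary value problem $P_1\psi'=M_0\psi-g$. Its solution operator $\psi=\mathcal G(g,a)$ is bounded into $H^1$. Its Green kernel is bounded and uniformly Lipschitz on each side of the diagonal.

Subtracting cell averages in the integration variable leaves a kernel that is $O(1)$ on the diagonal cells and $O(h)$ elsewhere. By the Schur test, $\mathcal G((I-\Pi)g,0)$ has $L_2$ norm $O(h)\|g\|$. The same bound holds for its value at $\ell$, where the kernel has no jump.

The discrete problem is $P_1\psi_h'=M_0\Pi\psi_h-\Pi g$, with the same boundary conditions. Hence

$$\psi_h-\psi=\mathcal G\big((I-\Pi)(M_0\psi_h-g),0\big).$$

For small $h$ this gives $\|\psi_h-\psi\|+|\psi_h(\ell)-\psi(\ell)|=O(h)|(g,a)|$. Also $\|(I-\Pi)\psi\|\le h\|\psi'\|$. Thus $\eta=O(h)$.

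For the second claim, put $|\psi|_*^2=\psi^T\mathcal L^{-1}\psi$. For vectors in $\mathbb R^4$, the definitions of $\kappa$ and $c$ give

$$2|\psi^T\mathcal L^{-1}P_1P_0\psi|\le\kappa|\psi|_*^2,\qquad|x^TP_1x|\le c^{-1}x^T\mathcal Lx .$$

Let $x_j$ be the value of $x$ on cell $j$, and put $\bar\psi^j=\mathcal Lx_j=\frac12(\psi^{j-1}+\psi^j)$. Define $\mu_j$ by $1+\kappa\mu_j=(1-\kappa h)^{-j}$. Then $\mu_0=0$ and $\mu_{j+1}-\mu_j=h(1+\kappa\mu_{j+1})$. Define $W=W^*$ on $Z_h$ by

$$\langle Wx,x\rangle=-h\sum_{j=1}^m\mu_j\,x_j^TP_1x_j ,$$

so that $\|W\|\le\mu_m/c$. If $u=y=0$, then $\psi^m=0$. Since $P_1^2=I$, summation by parts gives

$$2\langle Wx,Jx\rangle\ge h\sum_{j=0}^{m-1}(1+\kappa\mu_{j+1})|\psi^j|_*^2-\kappa h\sum_{j=1}^m\mu_j|\bar\psi^j|_*^2 .$$

The $\mu_j$ increase, and $|\bar\psi^j|_*^2\le\frac12(|\psi^{j-1}|_*^2+|\psi^j|_*^2)$. So the first term is at least $h\sum_{j=1}^m(1+\kappa\mu_j)|\bar\psi^j|_*^2$. Thus $2\langle Wx,Jx\rangle\ge|x|^2$, and $cW/\mu_m$ is a multiplier of rate $c/(2\mu_m)$. ∎

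Now fix $\sigma>2(e^{\kappa\ell}-1)/(\kappa c)$. For all small $h$, inequality (8) is feasible with $\gamma=1/\sigma$. By Theorem 13, the resulting strictly positive real controller, applied to the PDE with $z(0)\in D$ and $\hat x(0)=0$, gives

$$|(z(t),\hat x(t))|\le2e^{-t/(4\sigma)}|z(0)|+C_0\sqrt{h(2+t)}\,\|z(0)\|_{H^1},$$

where $C_0$ depends only on the beam. The explicit multiplier serves only to prove a bound independent of the mesh. In a design one would maximize $\gamma$ in (8).

## 5. Conclusion

For linear PHS with bounded dissipation, one convex inequality determines the best settling time under passive linear control up to a universal factor. Its solutions give the feedback gain, the observer gain and the controller energy together. For lossless plants, passivity and output feedback together cost at most a factor 14 against any linear control law, and exact extinction is possible on the same time scale. With dissipation, the worst-case loss grows linearly in the damping.

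The numerical constants are not claimed to be optimal. The results do not bound the control effort or cover nonlinear control laws, and the extinguishing controller is in general infinite-dimensional.
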